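# How Far Can the Naive Estimators of the Selected Entropy Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_k$ be independent gamma random variables with a common known shape parameter $\alpha$ and unknown scale parameters. The population giving the largest (smallest) observation is selected as the worse (better) one, and its Shannon entropy is estimated under squared error loss. Up to a known additive constant, the naive estimators are $\ln\max X_i-c$ and $\ln\min X_i-c$, where $c=\psi(\alpha+\beta)$ and $\psi$ is the digamma function. Keeping $\alpha$ and $\beta$ fixed, we bound the improvement that any estimator can make on them. If $\beta>0$ for the worse population, or $\beta<0$ for the better one, the largest reduction of risk attainable at all parameter points simultaneously is $\exp\{-\Theta(k^{1/(1+|\beta|)})\}$. In the remaining cases it is exactly $(c-\psi(\alpha))^2$. Much more can be gained at equal scales. For the worse population, with $\beta>0$ and $k\to\infty$, we construct dominating estimators that remove a fraction $2/e-o(1)$ of the risk there, and we prove that every dominating estimator retains more than seven percent of it. The constructions are scale and permutation equivariant, and the impossibility results cover all estimators.

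*AMS 2010 Subject Classifications:* 62F07 · 62F10 · 62C15 · 94A17

## 1 Introduction

Shannon entropy measures the uncertainty in a population. When several populations are compared, one often picks the most (or least) uncertain one and then reports its entropy from the same data. This is a problem of estimation after selection. For the general problem see Cohen and Sackrowitz (1982), Sackrowitz and Samuel-Cahn (1986) and Hwang (1993). For selected gamma scales and exponential hazard rates, dominating estimators were derived from differential inequalities by Vellaisamy (1992) and Jha et al. (2021).

Let $X_1,\dots,X_k$, $k\ge2$, be independent, with $X_i$ gamma distributed with known shape $\alpha>0$ and unknown scale $\theta_i>0$. The entropy of the $i$th population is $\ln\theta_i$ plus a known constant. Let $Z_1\le\dots\le Z_k$ be the ordered observations, and let $S$ and $M$ be the indices of $Z_k$ and $Z_1$. We estimate the *worse* entropy $H_S=\ln\theta_S$ and the *better* entropy $H_M=\ln\theta_M$, and write $R(\theta,\delta)$ for the mean squared error. The naive estimators are
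$$\delta_c=\ln Z_k-c,\qquad d_c=\ln Z_1-c .$$
Every real $c$ equals $\psi(\alpha+\beta)$ for exactly one $\beta>-\alpha$. These estimators are then generalized Bayes for the prior $\prod_i\theta_i^{-\beta-1}$. The maximum likelihood plug-in, $c=\ln\alpha$, has $\beta>0$.

The closest earlier work is Masihuddin and Misra (2022), who treat $k=2$. Using the method of Brewster and Zidek (1974), they show that $\delta_c$ is dominated by
$$\max\{\delta_c,\ \ln(X_1+X_2)-\psi(2\alpha)\}\tag{1.1}$$
when $c>\psi(2\alpha)-\ln2$, and they obtain a related result for $d_c$. They conjecture that $\delta_c$ is admissible for $\psi(\alpha)\le c\le\psi(2\alpha)-\ln 2$, and ask what happens for more populations.

We ask how large an improvement can be, a question that Rukhin (1987) posed for the normal variance. We use two measures:
$$\Delta^S_k(c)=\sup_\delta\inf_\theta\{R(\theta,\delta_c)-R(\theta,\delta)\},$$
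$$Q_k(c)=\inf\Big\{\frac{R(\mathbf 1,\delta)}{R(\mathbf 1,\delta_c)}:\ R(\theta,\delta)\le R(\theta,\delta_c)\text{ for all }\theta\Big\}.$$
Here $\mathbf 1=(1,\dots,1)$ and $\delta$ ranges over all estimators. Define $\Delta^M_k(c)$ in the same way for $d_c$.

The first measure is the largest gain that can be guaranteed. It vanishes exactly when $\delta_c$ is extended admissible (see Duanmu and Roy, 2021). The second is the least relative risk of a dominating estimator at equal scales, where the selection bias makes the risk of $\delta_c$ grow like $(\ln\ln k)^2$. By rescaling, $\mathbf 1$ may be replaced by any point with equal coordinates.

For fixed $\alpha$ and fixed $\beta>0$ we prove
$$-\ln\Delta^S_k(c)\asymp k^{1/(1+\beta)}\quad(k\to\infty),\qquad 0.07<\liminf_kQ_k(c)\le\limsup_kQ_k(c)\le1-\frac2e .$$
For $-\alpha<\beta<0$ we prove $-\ln\Delta_k^M(c)\asymp k^{1/(1+|\beta|)}$. We know of no earlier determination of the order of these quantities.

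Several tools are borrowed. Bounding a gain by an excess Bayes risk is classical (Hodges and Lehmann, 1952). The change of measure in Theorem 2.2 is that of Brown and Low (1996). Integrating over the selected observation with the others held fixed is standard in this literature (Vellaisamy, 1992). Our Pareto prior was suggested by the invariance of exponential-intensity Poisson processes under independent displacements (Ruzmaikina and Aizenman, 2005). Binomial-tail polynomials and Jackson-type kernels come from approximation theory.

Section 2 treats the worse entropy, first the guaranteed gain and then the gain at equal scales. Section 3 treats the better entropy. Section 4 lists what remains open.

## 2 Improvements for the Entropy of the Worse Selected Population

Put $a=\alpha+\beta$, so that $c=\psi(a)$. Put $Y_i=\ln X_i$, $\eta_i=\ln\theta_i$ and $W_i=Y_i-\eta_i$. The $W_i$ are iid with mean $\psi(\alpha)$, distribution function $F=1-\bar F$ and density
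$$f(z)=\exp(\alpha z-e^z)/\Gamma(\alpha).$$
Let $q(z)=(c-z)f(z)$ and $\xi=H_S-\delta_c=c-W_S$. The gain from a correction $J$ is
$$D_\theta(J)=R(\theta,\delta_c)-R(\theta,\delta_c+J)=2\mathbb E_\theta(J\xi)-\mathbb E_\theta J^2,$$
which is concave in $J$. With $\phi(s)=\psi(a+s)-\psi(a)$ we have, for $s>-a$,
$$\int e^{(\beta+s)z}f(z)\,dz=\frac{\Gamma(a+s)}{\Gamma(\alpha)},\qquad\int e^{(\beta+s)z}q(z)\,dz=-\phi(s)\frac{\Gamma(a+s)}{\Gamma(\alpha)}.\tag{2.1}$$
For $h$ on $[0,\infty)$, extended by zero, write
$$(h\star g)(z)=\int_0^\infty h(y)g(z+y)\,dy,\qquad \|h\|_*=\int_0^\infty|h(y)|e^{\alpha y}dy .$$
The unit mass at $x$ is $\iota_x$. The letter $C$ denotes positive constants that depend only on $\alpha$ and $\beta$ and may change from line to line.

We need four lemmas.

**Lemma 2.1.** *Let the $\eta_i$ be iid with law $\pi$. Let $m$ be the marginal density of $Y_1$, and put $b(y)=\int q(y-\eta)\pi(d\eta)/m(y)$. If $D_\theta(J)\ge0$ for all $\theta$, then the prior mean of $D_\theta(J)$ is*
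$$\mathbb E\,b(Y_S)^2-\mathbb E\{J-b(Y_S)\}^2 .\tag{2.2}$$
*In particular $\Delta_k^S(c)\le\mathbb E\,b(Y_S)^2$. Also, for every $y$,*
$$\mathbb E[b(Y_S)^2;\,Y_S\le y]\le Ck\,\mathbb P(Y_1\le y)^{k-1}.\tag{2.3}$$
*The same holds for $M$, with the inequalities inside the events reversed.*

*Proof.* Since $\xi^2\le\sum_i(c-W_i)^2$, both $\xi$ and $J$ are square integrable. By independence, $\mathbb E(\xi\mid Y_1,\dots,Y_k)=b(Y_S)$, which gives (2.2). By Jensen's inequality, the left side of (2.3) is at most $\sum_i\mathbb E[(c-W_i)^2;\,Y_j\le y\text{ for all }j\ne i]$. ∎

**Lemma 2.2.** *For every $\beta>-\alpha$ there is a function $U=1/\psi'(a)+U_1$ on $(0,\infty)$, with $U_1\ge0$ and $\int_0^\infty e^{ay}U_1(y)\,dy<\infty$, such that*
$$\int_0^\infty e^{\beta y}U(y)\,q(z+y)\,dy=-f(z),\qquad z\in\mathbb R.\tag{2.4}$$

*Proof.* The series
$$\phi(s)=\sum_{j\ge0}\frac1{a+j}\cdot\frac{s}{s+a+j}$$
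shows that $\phi$ is a complete Bernstein function. The reciprocal of a nonzero complete Bernstein function is a Stieltjes function (Schilling et al., 2012, Theorem 7.3). As $\phi(\infty)=\infty$, this means that
$$\frac1{\phi(s)}=\int_{[0,\infty)}\frac{\sigma(dt)}{s+t}$$
for a positive measure $\sigma$ with $\int(1+t)^{-1}\sigma(dt)<\infty$.

The function $1/\phi$ is meromorphic and real on the real axis. By Stieltjes inversion, $\sigma$ is carried by the solutions of $\psi(a-t)=\psi(a)$. Since $\psi$ increases on $(0,\infty)$ and has a pole at $0$, these are $t=0$, which has mass $1/\psi'(a)$, and points of $[t_1,\infty)$ for some $t_1>a$.

Hence $U(y)=\int e^{-ty}\sigma(dt)$ has the stated form, and its Laplace transform is $1/\phi$. By (2.1), the two sides of (2.4) have the same integral against $e^{(\beta+s)z}$ for all $s>0$. Both sides are continuous, so they are equal. ∎

**Lemma 2.3.** *Let $\beta>0$. For each integer $n\ge1$ there are $h_n$ and $g_n\ge0$ with $h_n\star q=f-g_n$ and $\|h_n\|_*\le C9^n$, such that*

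*(i) $g_n(z)\le Cn^{-\beta}f(z-\ln n)$ for all $z$;*

*(ii) $g_n(z)\ge n^{-a}e^{\alpha z}/C$ when $e^z\le n\ln2$.*

*Proof.* Let $P_n(t)=\mathbb P\{\mathrm{Bin}(2n,t)\ge n\}=\sum_{j=n}^{2n}p_jt^j$. Then $\sum|p_j|\le9^n$. Also $P_n(t)\le2t$ by Markov's inequality, and $P_n(t)\ge1/2$ for $t\ge1/2$. Put
$$g_n(z)=\frac{\kappa_n}{\Gamma(\alpha)}e^{\alpha z}P_n(e^{-e^z/n}),\qquad\text{where}\quad\kappa_nn^a\int_0^\infty x^{a-1}P_n(e^{-x})\,dx=\Gamma(a).$$
The integral lies between $(\ln2)^a/(2a)$ and $2\Gamma(a)$. Thus $\kappa_n\asymp n^{-a}$, and (i) and (ii) follow.

We have $g_n(z)=\int f(z+x)\nu(dx)$, where
$$\nu=\kappa_n\sum_jp_j(j/n)^{-\alpha}\iota_{\ln(j/n)}$$
is carried by $[0,\ln2]$. The choice of $\kappa_n$ says that $\int e^{\beta z}g_n=\int e^{\beta z}f$, that is, $\int e^{-\beta x}\nu(dx)=1$. Define
$$h_n(y)=\int_{[0,y)}e^{\beta(y-x)}U(y-x)\,(\nu-\iota_0)(dx).$$
By (2.4), $h_n\star q=f-g_n$. The constant part of $U$ contributes nothing to $h_n(y)$ for $y>\ln2$, and $e^{ay}U_1(y)$ is integrable. Hence $\|h_n\|_*\le C9^n$. ∎

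The next lemma turns an inequality for one population into a guaranteed gain for $k$ populations.

**Lemma 2.4.** *In this lemma $f$ may be any error density with finite variance, and $q(z)=(c-z)f(z)$. Let $\omega$ be a finite signed measure on $[0,\infty)$ such that $w(x)=\omega((-\infty,x])$ takes values in $[0,1]$ and $w(\infty)>0$. Suppose that $h\in L^1[0,\infty)$ satisfies*
$$(h\star q)(z)\ge\int f(z-x)\,\omega(dx)\quad\text{for all }z.$$
*Then the correction*
$$J=\frac{w(\infty)^k}{\|h\|_1^2}\int_0^\infty h(y)\prod_{j\ne S}w(Y_S-y-Y_j)\,dy\tag{2.5}$$
*has $D_\theta(J)\ge w(\infty)^{2k}/\|h\|_1^2$ for all $\theta$.*

*Proof.* Let $J_0$ be the integral in (2.5), so that $|J_0|\le\|h\|_1$. Since $h$ and $w$ vanish on $(-\infty,0)$, almost surely
$$J_0\xi=\sum_i\int_{\mathbb R}h(Y_i-s)(c-W_i)\prod_{j\ne i}w(s-Y_j)\,ds .$$
The function $\bar w(z)=\mathbb E\,w(z-W_1)$ is nonnegative. It has derivative $\int f(z-x)\omega(dx)$, and limits $0$ and $w(\infty)$ at $-\infty$ and $+\infty$. Therefore
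$$\mathbb E_\theta(J_0\xi)=\sum_i\int(h\star q)(s-\eta_i)\prod_{j\ne i}\bar w(s-\eta_j)\,ds\ \ge\int\frac{d}{ds}\prod_j\bar w(s-\eta_j)\,ds=w(\infty)^k .$$
So $D_\theta(tJ_0)\ge2t\,w(\infty)^k-t^2\|h\|_1^2$ for $t>0$, and (2.5) is the best choice of $t$. ∎

**Theorem 2.1.** *Let $k\ge2$ and $c=\psi(\alpha+\beta)$.*

*(a) If $-\alpha<\beta\le0$, then $\Delta^S_k(c)=(c-\psi(\alpha))^2$.*

*(b) If $\beta>0$, then*
$$C^{-1}\exp\{-Ck^{1/(1+\beta)}\}\le\Delta_k^S(c)\le C\exp\{-k^{1/(1+\beta)}/C\}.$$
*A scale and permutation equivariant estimator achieves the lower bound.*

*Proof.* (a) The indicator of $\{S=i\}$ is nondecreasing in $W_i$, so $\mathbb E[W_i-\psi(\alpha);S=i]\ge0$. Hence $\mathbb EW_S\ge\psi(\alpha)$, and $\delta_{\psi(\alpha)}$ gains at least $(c-\psi(\alpha))^2$ at every $\theta$.

Conversely, let $\pi$ be exponential with rate $r$. Then
$$m(y)=re^{-ry}\int_{-\infty}^ye^{rz}f(z)\,dz,\qquad b(y)=\frac{\int_{-\infty}^ye^{rz}q(z)\,dz}{\int_{-\infty}^ye^{rz}f(z)\,dz}.\tag{2.6}$$
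As $r\downarrow0$ we have $Y_S\to\infty$, and so $b(Y_S)\to c-\psi(\alpha)$, in probability. Also $\mathbb Eb(Y_S)^4\le\mathbb E\xi^4\le Ck$. Lemma 2.1 gives the reverse inequality.

(b) Use Lemma 2.4 with $h=h_n$ and $\omega=\iota_0-\tau\iota_{\ln n}$, where $\tau=Cn^{-\beta}$ is the coefficient in Lemma 2.3(i). If $\tau\le1/2$, the gain is at least
$$\frac{(1-\tau)^{2k}}{C\,81^n}\ge C^{-1}\exp\{-C(kn^{-\beta}+n)\}.$$
Take $n$ to be a large constant multiple of $k^{1/(1+\beta)}$, rounded up. The correction (2.5) is a symmetric function of the differences of the $Y_i$, so the estimator is equivariant.

For the upper bound, take $r=\beta$ in (2.6), which makes the $\theta_i$ Pareto. Call the resulting functions $m_1$ and $b_1$. Since $\int e^{\beta z}q=0$, the numerator of $b_1$ equals $-\int_y^\infty e^{\beta z}q$. Thus
$$|b_1(y)|\le C\exp(-0.9e^y),\qquad y\ge0.\tag{2.7}$$
Moreover $\mathbb P(Y_1>y)\ge\bar F(0)e^{-\beta y}$ for $y\ge0$. By (2.3),
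$$\mathbb Eb_1(Y_S)^2\le C\exp(-1.8e^y)+Ck\exp\{-(k-1)e^{-\beta y}/C\}.$$
Take $e^y=k^{1/(1+\beta)}$. ∎

**Corollary 2.1.1.** *For every $k\ge2$ and $c\ne\psi(\alpha)$, some estimator has risk below that of $\delta_c$ by a positive amount that does not depend on $\theta$.*

**Remark 2.1.** The conjecture of Masihuddin and Misra (2022, Remark 2.1(i)) thus fails throughout $(\psi(\alpha),\psi(2\alpha)-\ln2]$. For $c<\psi(2\alpha)$, their estimator (1.1) guarantees no positive gain. Indeed, it differs from $\delta_c$ by a bounded amount, on an event whose probability tends to zero as $\theta_1/\theta_2\to\infty$.

### 2.1 The improvement at equal scales

In this subsection $\beta>0$ and $k\to\infty$. Define $L$ and $u$ by
$$k\bar F(L)=1,\qquad u=e^L .$$
Since $f(y)\sim e^y\bar F(y)$ as $y\to\infty$, we have $u\sim\ln k$ and $L\sim\ln\ln k$. With $t=e^y-u$,
$$kf(y)e^{-y}=(1+o(1))(1+t/u)^{\alpha-1}e^{-t}\tag{2.8}$$
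uniformly in $y$. Also $k\bar F(y)-e^{-t}\to0$ uniformly for bounded $t$.

Choose $y_0$ such that $f/\bar F\ge1$ on $[y_0,\infty)$. At $\theta=\mathbf 1$ we have $\mathbb P(Y_S>L+x)\le e^{-x}$ for $x\ge0$, and $\mathbb P(Y_S\le L-x)\le\exp(-e^x)$ for $0\le x\le L-y_0$. Further,
$$\mathbb E[(L-Y_S)^2;Y_S\le y_0]\le F(y_0)^{k-1}\mathbb E(L-W_1)^2\to0 .$$
So $\mathbb E(Y_S-L)^2=O(1)$, and $R(\mathbf 1,\delta_c)\sim L^2$.

The direct extension of (1.1) replaces the pooled term by $\ln\sum X_i-\psi(k\alpha)$. It can only raise $\delta_c$, so its risk at $\mathbf 1$ is still at least $(1-o(1))L^2$. To do better we lower $\delta_c$ when the data show that most scales are nearly equal.

Fix $\epsilon\in(0,1/10)$. Constants may now depend on $\epsilon$, and $k$ is large. Let $Y_{(1)}\le\dots\le Y_{(k)}$ be the ordered $Y_i$. For $j=1,2$, define $y_j$ by $F(y_j)=j\epsilon/3$ and put $n_j=\lceil jk\epsilon/3\rceil$. Set
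$$V=Y_{(n_1)}-y_1,\qquad B=\{|Y_{(n_2)}-y_2-V|\le u^{-5}\},\qquad\zeta=\exp(-ku^{-11}).$$

**Lemma 2.5.** *For every $\theta$ there is an event $\mathcal G$ with $\mathbb P_\theta(\mathcal G^c)\le\zeta$ such that, on $B\cap\mathcal G$, at least $(1-\epsilon)k$ indices $i$ satisfy both $Y_i>Y_{(n_2)}$ and $|\eta_i-V|\le u^{-2}$.*

*Proof.* Let $F_\eta(y)=k^{-1}\sum_iF(y-\eta_i)$. Let $\mathcal G$ be the event that the empirical distribution function of the $Y_i$ is uniformly within $u^{-5}$ of $F_\eta$. Hoeffding's inequality at $\lceil2u^5\rceil$ equally spaced quantiles of $F_\eta$ gives
$$\mathbb P(\mathcal G^c)\le Cu^5\exp(-ku^{-10}/2)\le\zeta .$$
As $f$ is bounded, on $B\cap\mathcal G$ we have $|F_\eta(V+y_j)-F(y_j)|\le Cu^{-5}$ for $j=1,2$.

Put
$$\chi(x)=F(y_2+x)-\frac{f(y_2)}{f(y_1)}F(y_1+x).$$
The ratio $f(y_2+x)/f(y_1+x)$ has a strictly negative derivative. So $\chi$ increases for $x<0$, decreases for $x>0$, and has $\chi''(0)<0$. Hence $\chi(0)-\chi(x)\ge\min(x^2,1)/C$. Averaging over $x=V-\eta_i$ gives
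$$k^{-1}\sum_i\min\{(V-\eta_i)^2,1\}\le Cu^{-5}.$$
At most $Ck/u$ indices therefore have $|\eta_i-V|>u^{-2}$. Finally, $n_2+Ck/u\le\epsilon k$. ∎

Put $T=Y_{(k)}-V$ and $\Phi(s)=\mathbb P_\theta(B,\,T\le s)$. Let $V_i$ and $B_i$ be $V$ and $B$ computed, with the same ranks $n_1,n_2$, from the observations other than $Y_i$. They agree with $V$ and $B$ when $Y_i>Y_{(n_2)}$. Define
$$\langle g\rangle_s=\sum_i\mathbb E_\theta\big[g(V_i+s-\eta_i);\ B_i,\ \max_{j\ne i}Y_j\le V_i+s\big].$$
For a bounded function $A$ supported on an interval of length $\ell$, and $\|h\|_*<\infty$, define
$$J_A=1_BA(T),\qquad J_{A,h}=1_B\int A(s)h(T-s)1\{Y_{(k-1)}\le V+s\}\,ds .$$

**Lemma 2.6.** *For every $\theta$, the function $\Phi$ is absolutely continuous with $\Phi'(s)=\langle f\rangle_s$, and the following hold.*

*(i) If $g\ge0$, then $\langle g\rangle_s\ge(1-\epsilon)k\{\Phi(s)-\zeta\}\inf_{|z-s|\le u^{-2}}g(z)$.*

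*(ii) $\mathbb E(J_A\xi)=\int A(s)\langle q\rangle_s\,ds$ and $\mathbb EJ_A^2=\int A^2\Phi'$.*

*(iii) $\mathbb E(J_{A,h}\xi)=\int A(s)\langle h\star q\rangle_s\,ds$ and*
$$\mathbb EJ_{A,h}^2\le\min(\|h\|_1,\ell\|h\|_\infty)\,\|h\|_*\int A^2\Phi'.$$

*Proof.* For the identities, split according to the value $i$ of $S$ and integrate over $Y_i$ with the other observations fixed. In (iii), the conditions $Y_i\ge V_i+s\ge\max_{j\ne i}Y_j$ already force $S=i$.

For (i), restrict each expectation to $B\cap\mathcal G\cap\{T\le s\}$ and keep the indices given by Lemma 2.5.

For the inequality in (iii), Cauchy–Schwarz gives $J_{A,h}^2\le\min(\|h\|_1,\ell\|h\|_\infty)J_{A^2,|h|}$. Also $\mathbb EJ_{A^2,|h|}=\int A^2\langle|h|\star f\rangle_s\,ds$. Since $f(z+y)\le e^{\alpha y}f(z)$ for $y\ge0$, we have $|h|\star f\le\|h\|_*f$. ∎

**Theorem 2.2.** *For fixed $\alpha>0$ and $c>\psi(\alpha)$,*
$$0.07<\liminf_{k\to\infty}Q_k(c)\le\limsup_{k\to\infty}Q_k(c)\le1-2/e<0.265 .$$
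*Scale and permutation equivariant estimators achieve the upper bound.*

*Proof of the upper bound.* We average three corrections. The first gives the gain at equal scales. The second pays for the possible loss of the first, and the third pays for the errors that remain.

*Step 1.* Put $x(s)=k\bar F(s)$. Define $s_0<s_1$ by $x(s_0)=1/\epsilon$ and $x(s_1)=\epsilon$. Both are $L+O(1/u)$.

Let $\kappa=\sqrt L/u$ and
$$h_0(y)=\kappa^{-1}\exp\{(1-\alpha)y-(e^y-1)/\kappa\},\qquad y\ge0 .$$
Then $e^{\alpha y}h_0(y)$ is the density of $\ln(1+\kappa E)$, where $E$ is standard exponential. Thus $\|h_0\|_*=1$ and $\|h_0\|_\infty\le1/\kappa$, and
$$(h_0\star q-q)(z)=f(z)\Big\{(z-c)\frac{\kappa e^z}{1+\kappa e^z}-\mathbb E\big[\ln(1+\kappa E)e^{-\kappa Ee^z}\big]\Big\}.$$
The expectation is at most $\kappa$, and $(z-c)e^z\ge-e^c$. With $\sigma=(1+e^c)\kappa/L$, it follows that
$$g_0:=h_0\star q-q+L\sigma f\ \ge\ (z-c)_+\frac{\kappa e^z}{1+\kappa e^z}f\ \ge0 .$$
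For $s\in[s_0,s_1]$ and $|z-s|\le u^{-2}$, we have $\kappa e^z\to\infty$ and $f(z)/f(s)\to1$ uniformly. Lemma 2.6(i) gives
$$\langle g_0\rangle_s\ge(1-2\epsilon)Lkf(s)\{\Phi(s)-\zeta\}.$$

Let $\varrho=(1-2\epsilon)/(1+\epsilon)$. On $[s_0,s_1]$ put $\lambda=\min(1,\tilde\lambda)$, where $\tilde\lambda>0$ solves
$$\tilde\lambda+\sigma\ln\tilde\lambda=\varrho\{x(s)-2\epsilon\}.$$
Take $A=L\lambda$ on this interval and $J_1=J_{A,h_0}-J_A$. As $(s_1-s_0)/\kappa\to0$, Lemma 2.6 and Minkowski's inequality give $\mathbb EJ_1^2\le(1+\epsilon)\int A^2\Phi'$. Writing $P=\lambda^2+2\sigma\lambda$, we obtain
$$L^{-2}D_\theta(J_1)\ge\int_{s_0}^{s_1}\{2(1-2\epsilon)\lambda kf\,\Phi-(1+\epsilon)P\Phi'\}\,ds-C\zeta .$$

Where $\lambda<1$, we have $(1+\epsilon)P'=-2(1-2\epsilon)\lambda kf$. Where $\lambda=1$, the function $P$ is constant. Also
$$\lambda(s_1)\le\exp(-\varrho\epsilon/\sigma)\le\exp(-u\sqrt L/C).$$
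Integrate by parts and drop the nonnegative boundary term at $s_0$. This gives
$$D_\theta(J_1)\ge2(1-2\epsilon)L^2\int_{\{\lambda=1\}}kf\,\Phi\,ds-e^{-u\sqrt L/C}\Phi(s_1)-CL^2\zeta .\tag{2.9}$$

*Step 2.* Take $n=\lceil5u\rceil$ in Lemma 2.3. For $s\in[s_1,s_1+1]$ and $|z-s|\le u^{-2}$, we have $u/2\le e^z\le n\ln2$. Lemmas 2.3(ii) and 2.6(i) give
$$\langle g_n\rangle_s\ge K\{\Phi(s)-\zeta\},\qquad K=ku^{-\beta}/C .$$
On this interval put
$$A(s)=A_0e^{-K(s-s_1)/2},\qquad A_0=1/\max(1,\|h_n\|_*^2)\ge e^{-Cu},$$
and let $J_2=-J_{A,h_n}$. By Lemma 2.6(iii),
$$\mathbb E(J_2\xi)=\int A(\langle g_n\rangle_s-\Phi')\,ds,\qquad \mathbb EJ_2^2\le\int A\Phi' .$$
Integration by parts now yields
$$D_\theta(J_2)\ge\int A(2K\Phi-3\Phi')-4\zeta\ \ge\ 3A_0\Phi(s_1)-3e^{-K/2}-4\zeta .\tag{2.10}$$

*Step 3.* Let $J_3$ be the correction from Theorem 2.1(b), and set
$$J=(1-2\epsilon)J_1+\epsilon J_2+\epsilon J_3 .$$
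This is a symmetric function of the differences of the $Y_i$. By concavity, $D_\theta(J)$ is at least the corresponding average of the three gains.

Since $L\to\infty$, the positive multiple of $\Phi(s_1)$ in (2.10) absorbs the negative one in (2.9). The terms $L^2\zeta$ and $e^{-K/2}$ are at most $\exp\{-k/(\ln k)^C\}$, so the gain of $J_3$ absorbs them. Hence, for large $k$ and all $\theta$,
$$D_\theta(J)>2(1-2\epsilon)^2L^2\int_{\{\lambda=1\}}kf\,\Phi\,ds\ge0 .$$
Thus $\delta_c+J$ dominates $\delta_c$.

At $\theta=\mathbf 1$, the sample quantiles satisfy $Y_{(n_j)}-y_j=O_P(k^{-1/2})$. So $\mathbb P(B)\to1$, and $\Phi(s)-e^{-x(s)}\to0$ uniformly on $[s_0,s_1]$. The last integral therefore converges to
$$\int_{1/\varrho+2\epsilon}^{1/\epsilon}e^{-x}dx .$$
Recall that $R(\mathbf 1,\delta_c)\sim L^2$, and let $\epsilon\downarrow0$. ∎

*Proof of the lower bound.* We hide a few Pareto scales among equal ones. Choose $p$ so that $kp\,m_1(L)=u$. Then $p\asymp u^{1+\beta}/k$. Let
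$$\pi=(1-p)\iota_0+p\,\mathrm{Exp}(\beta),$$
so that
$$m=(1-p)f+pm_1,\qquad mb=(1-p)q+pm_1b_1 .$$
Let $G$ be the distribution function of $m$, and put
$$\Lambda=\exp\Big\{-(k-1)p\int_L^\infty m_1\Big\}\ge e^{-Cu}.$$
Use the variables $t=e^y-u$ and $s=e^{-t}$. By (2.6), uniformly for $t\ge-u/2$,
$$kp\,m_1(y)e^{-y}=(1+o(1))(1+t/u)^{-\beta-1}.\tag{2.11}$$
From (2.7), (2.8) and (2.11), uniformly for bounded $t$,
$$km(y)e^{-y}\to1+s,\qquad\frac{G(y)^{k-1}}{\Lambda}\to\frac{e^{-s}}s,\qquad\frac{b(y)}L\to-\frac{s}{1+s}.\tag{2.12}$$

*Step 1: the available Bayes gain.* Write $I(x)=\int_0^\infty e^{-s}(s+x)^{-1}ds$. We claim that
$$\mathbb Eb(Y_S)^2=\int b^2\,kmG^{k-1}dy=(I(1)+o(1))L^2\Lambda .\tag{2.13}$$
The limits (2.12) give the constant $I(1)$, provided that the tails are negligible. There are three ranges.

- For $t\ge0$, (2.11) gives $G^{k-1}\le\Lambda e^{1.5t}$. Also $b^2m\le2q^2/(pm_1)+2pm_1b_1^2$, so $kb^2me^{-y}\le CL^2e^{-1.8t}$. Dominated convergence applies.
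- For $0\le y\le L$ we have $|b|\le CL$. By (2.12), the part of this range with $t\le-t_0$ contributes at most $CL^2\Lambda\{\exp(-e^{t_0})+o(1)\}$.
- By (2.3), the range $y\le0$ contributes at most $Ce^{-k/C}=o(\Lambda)$.

This proves (2.13).

*Step 2: change of measure.* Condition on $S$ and on $Y_S=y$. The other observations are iid on $(-\infty,y)$. Their density is $f/F(y)$ at $\theta=\mathbf 1$, and $m/G(y)$ under the prior. The second moment, under the latter law, of the likelihood ratio of the former to the latter is
$$\Xi(y)=\Big\{\frac{G(y)}{F(y)^2}\int_{-\infty}^y\frac{f^2}m\Big\}^{k-1}\le\exp\Big\{\frac{kp^2}{F(y)^2}\int_{-\infty}^y\frac{m_1^2+f^2}{m}\Big\}.$$
Here we used
$$G\int_{-\infty}^y \frac{f^2}{m}=G\int_{-\infty}^y\frac{(f-m)^2}{m}+F^2-(F-G)^2 .$$

Let $t$ be bounded. The $f^2$ term in the exponent is $O(kp^2)=o(1)$. On $(-\infty,\ln(u/2)]$ we have $m_1/f\le k^{1/2+o(1)}$, so this range also contributes $o(1)$. On the remaining range, use the variable $t'=e^{y'}-u$. By (2.8) and (2.11), the integrand coming from $kp^2m_1^2/m$ is at most $Ce^{t'}$, and it tends to $1/(1+e^{-t'})$. Its integral tends to $\ln(1+e^t)$. Hence, uniformly for bounded $t$,
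$$\Xi(y)\le(1+s)/s+o(1).\tag{2.14}$$

*Step 3: conclusion.* Let $\delta=\delta_c+J$ have risk nowhere larger than that of $\delta_c$. Put
$$v(y)=\frac{\mathbb E_{\mathbf 1}(\delta\mid Y_S=y)}{L},\qquad v_0(y)=\frac{y-c+b(y)}{L}.$$
By (2.12), $v_0\to1/(1+s)$ uniformly for bounded $t$. The index $S$ is uniform and independent of $Y_S$ under both laws. So Cauchy–Schwarz gives
$$L^2(v-v_0)^2\le\Xi(y)\,\mathbb E[(J-b(Y_S))^2\mid Y_S=y].$$
By (2.2), $\mathbb E(J-b(Y_S))^2\le\mathbb Eb(Y_S)^2$. Combining this with (2.12)–(2.14), for any fixed compact interval $\mathcal K\subset(0,\infty)$,
$$\int_{\mathcal K}(v-v_0)^2\frac{e^{-s}}s\,ds\le I(1)+o(1).$$
By (2.8) and Jensen's inequality,
$$R(\mathbf 1,\delta)\ge(1-o(1))L^2\int_{\mathcal K}v^2e^{-s}ds .$$
Neither error term depends on $\delta$.

Now use the elementary inequality
$$v^2+\frac{(v-v_0)^2}{10s}\ge\frac{v_0^2}{1+10s},$$
and let $\mathcal K$ increase to $(0,\infty)$. We get
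$$\begin{aligned}\liminf_k Q_k(c)&\ge\int_0^\infty\frac{e^{-s}\,ds}{(1+10s)(1+s)^2}-\frac{I(1)}{10}\\&=\frac{10}{81}\{I(0.1)-I(1)\}-\frac{1-I(1)}9-\frac{I(1)}{10}.\end{aligned}$$
Here $I(x)=e^xE_1(x)$, where $E_1$ is the exponential integral. So $I(0.1)=2.01464\ldots$ and $I(1)=0.59634\ldots$, and the bound equals $0.0706\ldots$ ∎

## 3 Improvements for the Entropy of the Better Selected Population

The two tails of $f$ are very different, so Theorem 2.1 does not transfer by symmetry. Lemma 2.4 still applies, but both the polynomial and the prior must be replaced. In the next two lemmas, $-\alpha<\beta<0$.

**Lemma 3.1.** *For all large $n$ there is a signed measure $\nu$ on a fixed interval $[0,C]$, with total variation at most $C^n$ and $\int e^{\beta x}\nu(dx)=1$, such that*
$$g(z):=\int f(z-x)\,\nu(dx)\le Cn^{\beta}f(z+\ln n)\quad\text{for all }z.$$

*Proof.* Let $T_n$ be the Chebyshev polynomial of degree $n$, and put
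$$K_n(t)=\frac{1-T_n(t)}{n^2(1-t)}.$$
For $x>0$ and $t=e^{-x/n^2}$ we have $0\le K_n(t)\le1$ and $tK_n(t)\le2/x$. Also $K_n(t)\to K(x)=(1-\cos\sqrt{2x})/x$.

Fix an integer $r>a+1$. Then fix $\mu>0$ so large that $\int_0^\infty x^{a-1}K(x)^r(1-x/\mu)\,dx>0$. With $N=(r+1)n$, define
$$P_n(t)=t^nK_n(t)^r\{1-n^2(1-t)/\mu\}=\sum_{j=n}^Np_jt^j .$$
Cauchy's estimate on $|t|=2$ gives $\sum|p_j|\le C^n$. For $n\ge r$,
$$|P_n(e^{-x/n^2})|\le\min(1,2/x)^r(1+x/\mu).$$
By dominated convergence, $\int_0^\infty x^{a-1}P_n(e^{-x/n^2})\,dx$ has a positive limit.

Take $\nu=\kappa_n\sum_jp_j(N/j)^\alpha\iota_{\ln(N/j)}$. Then
$$g(z)=\frac{\kappa_n}{\Gamma(\alpha)}e^{\alpha z}P_n(e^{-e^z/N}).$$
The condition $\int e^{\beta x}\nu(dx)=1$ is equivalent to $\int e^{\beta z}g=\int e^{\beta z}f$. The substitution $x=n^2e^z/N$ shows that it holds with a positive $\kappa_n\asymp n^a$.

Finally, $P_n\le1$ on $[0,1]$, and $P_n(e^{-x/n^2})\le0$ for $x\ge2\mu$ when $n$ is large. Hence
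$$g(z)\le Cn^ae^{\alpha z}1\{ne^z\le2\mu(r+1)\}\le Cn^\beta f(z+\ln n).\qquad∎$$

**Lemma 3.2.** *There is a prior $\pi$, not depending on $k$, such that for all $y\le0$,*
$$m(y)\ge e^{|\beta|y}/C,\qquad|b(y)|\le C\exp(-e^{-y}/C).$$

*Proof.* Let $\mathcal J_2$ be the Bessel function of order two, and put
$$\varkappa(v)=\frac{2\mathcal J_2(2\sqrt{2v})-\mathcal J_2(2\sqrt v)}v=\sum_{j\ge0}\frac{(2^{j+2}-1)(-v)^j}{j!\,(j+2)!}.$$
Since $\mathcal J_2$ is bounded, $|\varkappa(v)|\le C/(1+v)$ for $v\ge0$. Termwise integration gives
$$\int_0^\infty e^{-tv}\varkappa(v)\,dv=1-\int_1^2e^{-r/t}dr,\qquad t>0.\tag{3.1}$$

For $0<\gamma\le1$ and $x\ge0$, let
$$\lambda(x)=\gamma e^{(1-a)x}\varkappa(\gamma(e^x-1)).$$
Then $|\lambda(x)|\le Ce^{-ax}\min(1,\gamma e^x)$, with $C$ independent of $\gamma$. So $\|\lambda\|_1$ and $\|\lambda\|_\infty$ tend to zero with $\gamma$. Fix $\gamma$ so small that
$$\frac{\|\lambda\|_1}{\psi'(a)}+\|\lambda\|_\infty\|U_1\|_1\le\frac1{2\psi'(a)}.$$
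Then the function
$$\pi_0(y)=e^{\beta y}\Big\{U(y)-\int_0^yU(y-x)\lambda(x)\,dx\Big\},\qquad y>0,$$
is integrable and at least $e^{\beta y}/(2\psi'(a))$.

Let $-\eta_i$ have density proportional to $\pi_0$. Restricting the integral for $m(y)$ to $\eta\in[y-1,y]$ gives the first assertion.

By (2.4), the substitution $v=\gamma(e^x-1)$, and (3.1),
$$\begin{aligned}(\pi_0\star q)(y)&=-f(y)+\int_0^\infty e^{\beta x}\lambda(x)f(y+x)\,dx\\&=-f(y)\int_1^2\exp(-r\gamma e^{-y})\,dr .\end{aligned}$$
The left side is a constant multiple of $m(y)b(y)$. Since $f(y)\le Ce^{\alpha y}\le Cm(y)$ for $y\le0$, the second assertion follows. ∎

**Theorem 3.1.** *Let $k\ge2$ and $c=\psi(\alpha+\beta)$.*

*(a) If $\beta\ge0$, then $\Delta_k^M(c)=(c-\psi(\alpha))^2$.*

*(b) If $-\alpha<\beta<0$, then*
$$C^{-1}\exp\{-Ck^{1/(1+|\beta|)}\}\le\Delta_k^M(c)\le C\exp\{-k^{1/(1+|\beta|)}/C\}.$$
*A scale and permutation equivariant estimator achieves the lower bound.*

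*Proof.* (a) Repeat the proof of Theorem 2.1(a). Now $\mathbb EW_M\le\psi(\alpha)$, and $-\eta_i$ is taken to be exponential with rate tending to zero.

(b) Lemmas 2.1 and 3.2 give, for $y\le0$,
$$\Delta_k^M(c)\le C\exp(-e^{-y}/C)+Ck\exp\{-(k-1)e^{|\beta|y}/C\}.$$
The upper bound follows on taking $e^{-y}=k^{1/(1+|\beta|)}$.

For the lower bound, put
$$\rho(x)=\sum_{j\ge0}\frac{e^{-(\alpha+j)x}}{a+j},\qquad x>0,$$
which is positive and integrable. We claim that
$$\int_0^\infty e^{-\beta y}q(z-y)\,dy=(\rho\star f)(z).\tag{3.2}$$
As $\int e^{\beta x}q=0$, the left side equals $-e^{-\beta z}\int_z^\infty e^{\beta x}q(x)\,dx$. By (2.1) and the series for $\phi$, both sides have integral $\phi(s)\Gamma(a+s)/\{s\Gamma(\alpha)\}$ against $e^{(\beta+s)z}$, for every $s>0$. This proves (3.2).

With $\nu$ and $g$ from Lemma 3.1, define
$$h(y)=\|\rho\|_1^{-1}\int_{[0,y]}e^{-\beta(y-x)}(\nu-\iota_0)(dx).$$
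Since $\int e^{\beta x}(\nu-\iota_0)(dx)=0$, this function vanishes outside a fixed interval, and $\|h\|_1\le C^n$. Let $\tau=Cn^\beta$ be the coefficient in Lemma 3.1. By (3.2),
$$-\int_0^\infty h(y)q(z-y)\,dy=\frac{(\rho\star(f-g))(z)}{\|\rho\|_1}\ge\int f(z+x)\,\omega(dx),$$
where
$$\omega(dx)=\|\rho\|_1^{-1}\{\rho(x)-\tau\rho(x-\ln n)\}\,dx .$$
This is the hypothesis of Lemma 2.4 for the observations $-Y_i$, the error density $f(-z)$ and the constant $-c$.

If $\tau\le1/2$, the cumulative function $w$ of $\omega$ takes values in $[0,1]$, and $w(\infty)=1-\tau$. The resulting equivariant estimator gains at least
$$C^{-1}\exp\{-C(kn^{-|\beta|}+n)\}$$
at every $\theta$. Take $n$ to be a large constant multiple of $k^{1/(1+|\beta|)}$, rounded up. ∎

## 4 Final Remarks

Theorems 2.1 and 3.1 give the order of $-\ln\Delta_k$ when the naive estimator corrects in the direction of the selection bias. The exponent is determined by the index $\beta$ of its improper prior. Theorem 2.2 shows that, for the worse population with $\beta>0$, this very small guaranteed gain is compatible with a large gain at equal scales. It also shows that domination forces the risk there to remain of order $(\ln\ln k)^2$.

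Several questions are not settled here. We have not found the leading constant of $-\ln\Delta_k$. We do not know whether $Q_k(c)$ converges, or where a limit would lie between $0.07$ and $1-2/e$. Theorem 2.2 does not cover $c\le\psi(\alpha)$ or the better population. Its construction needs extremely large $k$, so it identifies what is possible and is not proposed for practical use.
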